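\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{defi}[prop]{Definition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\Ra}{\mathcal{R}}
\newcommand{\Ta}{\mathcal{T}}
\newcommand{\wX}{\widehat{X}}
\newcommand{\oW}{\overline{W}}

\begin{document}

\title{A reciprocity formula and a particle Gibbs sampler for Feynman-Kac particle models with hard obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fleming-Viot particle systems approximate the law of a Markov process conditioned to survive. This article proves an exact identity between systems of different sizes. Let $J_N$ be the number of killings, up to a given time, among $N$ particles started independently from the same law. For every killed Markov process whose lifetime has no atoms, and all $N,k\geq 1$,
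$$
\EE\left[\left(\frac{N-1}{N+k-1}\right)^{J_N}\right]=\EE\left[\left(\frac{k-1}{N+k-1}\right)^{J_k}\right],
$$
and the identity extends to functions of $\min(N,k)$ ancestral lines. The obstacles may be hard or soft, and the killing times may accumulate. The case $k=1$ is the classical unbiasedness property.

The formula yields a model independent symmetry of the large deviations of $J_N$ below its typical value, and it makes weighted moments holomorphic in $1/N$. We deduce sub-Gaussian concentration inequalities on path space. We also construct a particle Gibbs sampler for hard obstacles, bound its contraction rate, and expand its transition to every order in $1/N$. The errors are controlled by $\Theta/N$, with numerical constants. The explicit parameter $\Theta$ is finite whenever survival is possible, and it grows at most linearly in time for Brownian motion in any bounded domain.\\

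\emph{Keywords}: Feynman-Kac formulae, Fleming-Viot particle systems, hard obstacles, ancestral lines, duality, particle Gibbs samplers, concentration inequalities, Taylor expansions.\\

\emph{Mathematics Subject Classification}: 60K35, 65C35, 60J25, 60F10.
\end{abstract}

\section{Introduction}

The law of a Markov process conditioned to avoid an obstacle is a basic example of a Feynman-Kac measure on path space. Such measures describe quasi-stationary behavior, Dirichlet ground states and the trajectories leading to a rare event; see~\cite{dm04} for a general account. The obstacle is called soft when the process is killed at a bounded rate, and hard when it is killed on leaving a domain.

The standard approximation of these measures is the Fleming-Viot particle system~\cite{bhm}. It consists of $N$ copies of the process, and each killed copy restarts from the position of another one. The last particle version of adaptive multilevel splitting is a system of this type, with the level playing the role of time~\cite{cdgr19}.

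Particle Gibbs samplers~\cite{adh} remove the bias of a particle system by running it repeatedly around a frozen trajectory. In discrete time, Del Moral, Kohn and Patras~\cite{dmkp} derived them from a many-body duality formula and expanded their transitions in powers of $1/N$. Arnaudon and Del Moral~\cite{ad} obtained a duality formula in continuous time for soft obstacles, together with a contraction rate of order $t/N$ under a strong mixing condition. They asked for an extension to hard obstacles, and for Taylor expansions of the continuous time sampler.

Two difficulties arise with hard obstacles. The interaction is no longer a bounded perturbation of the free motion, so the usual semigroup expansions are not available. Moreover, the killing times may accumulate in finite time~\cite{bbp}.

The main result of this article is an exact symmetry which avoids both difficulties (cf. theorem~\ref{theo-rec}). Under a suitable weight of order $k$, any $k$ ancestral lines of the $N$-particle system have the law of a complete $k$-particle system under the weight of order $N$. \emph{The size of the population and the order of the moment can be exchanged.} After this exchange, $N$ is only a parameter in the generating function of a system of fixed size, and it can be given complex values. Concentration inequalities and Taylor expansions then follow from the Schwarz lemma and the Cauchy estimates (cf. theorems~\ref{theo-conc} and~\ref{theo-taylor}). Theorems~\ref{theo-pg} and~\ref{theo-taylor} answer the two questions of~\cite{ad} for processes whose lifetime has no atoms.

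\subsection{Statement of the main results}

Let $X$ be a possibly time inhomogeneous Markov process on a Polish space $S$, with initial law $\eta_0$, lifetime $\zeta\leq\infty$, and c\`adl\`ag paths on $[0,\zeta[$. We write $\PP_{s,x}$ for its law when it starts from $x$ at time $s$. These laws are measurable in $(s,x)$, and the Markov property is only required at deterministic times. Throughout the article we assume that
$$
(H)\qquad \PP_{s,x}(\zeta=u)=0\quad\mbox{for all $x\in S$ and $0\leq s\leq u<\infty$.}
$$
This condition rules out simultaneous killings.

Let $D_s(S)$ be the set of c\`adl\`ag paths from $[0,s]$ to $S$, and set $\wX_s:=(X_u)_{u\leq s}$. We fix a time horizon $t$ and set
$$
\gamma_s(F):=\EE\big(F(\wX_s)\,1_{\zeta>s}\big),\qquad p_s:=\gamma_s(1),\qquad p:=p_t,\qquad \QQ_t:=\gamma_t/p.
$$
We always assume that $p>0$.

The genealogical tree of the $N$-particle system is defined as follows. We start $N$ paths independently from $\eta_0$, and they evolve as independent copies of $\wX$. When a path is killed, it is replaced by a copy of one of the other $N-1$ paths, chosen uniformly. Let $J$ be the number of killings in $[0,t]$, let $\XX=(\XX^1,\ldots,\XX^N)\in D_t(S)^N$ be the ancestral lines at time $t$, and let $m(\XX):=N^{-1}\sum_i\delta_{\XX^i}$. We write $\PP_N$ and $\EE_N$ for the law of this system.

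We set $J=\infty$ if the killing times accumulate in $[0,t]$, and also if $N=1$ and the single path is killed. \emph{On the event $\{J=\infty\}$, the weights $z^J$ and all functions of $\XX$ are taken to be zero.} We also use the convention $0^0=1$.

\begin{theo}[Reciprocity formula]\label{theo-rec}
Assume $(H)$. For any $N,k\geq 1$ and any bounded measurable function $F$ on $D_t(S)^{N\wedge k}$ we have
\begin{equation}\label{rec}
\EE_N\left[F(\XX^1,\ldots,\XX^{N\wedge k})\left(\frac{N-1}{N+k-1}\right)^{J}\right]
=\EE_k\left[F(\XX^1,\ldots,\XX^{N\wedge k})\left(\frac{k-1}{N+k-1}\right)^{J}\right].
\end{equation}
\end{theo}

The proof is given in section~\ref{sec-closure}. The weights in (\ref{rec}) are moments. Under $\PP_N$, let $W$ be a product of $J$ independent $\mathrm{Beta}(N-1,1)$ variables, with $W=0$ if $J=\infty$. Given the particle system, the mean of $W^k$ is the weight on the left of (\ref{rec}). In particular, the conditional mean of $W$ is the usual estimate $\widehat p:=(1-1/N)^J$ of $p$. For $F=1$ the theorem reads
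\begin{equation}\label{rec-W}
\EE_N\big(W^k\big)=\EE_k\big(W^N\big).
\end{equation}
For $k=1$, formula (\ref{rec}) is the unbiasedness property $\EE_N(\widehat p\,F(\XX^1))=\gamma_t(F)$. For $k=2$ we find
\begin{equation}\label{rec-2}
\EE_N\big(W^2\big)=\sum_{j\geq 0}\frac{\PP_2(J=j)}{(N+1)^j},
\end{equation}
so that the two-particle system determines the variance of $W$ for every $N$. By (\ref{rec-W}), each sequence $N\mapsto\EE_N(W^k)$ is the moment sequence of a variable in $[0,1]$. It is therefore non increasing and log-convex.

Letting $N$ and $k$ grow together gives a fluctuation relation which does not depend on the model.

\begin{cor}[Fluctuation symmetry]\label{cor-sym}
Assume $(H)$. For $0<z<1$, set $\Lambda(z):=\limsup_{N\to\infty}N^{-1}\log\EE_N(z^J)$. Then
$$
z\,\Lambda(z)=(1-z)\,\Lambda(1-z).
$$
The same identity holds with the lower limit in place of the upper limit.
\end{cor}

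Values of $z$ near $1$ describe small deviations of $J/N$ below its typical value, and values near $0$ describe runs with almost no killing. The corollary shows that each regime determines the other.

Our quantitative results depend on the model only through the parameters
\begin{equation}\label{def-C}
\ell:=\log(1/p),\qquad
C:=\sup_{0\leq s\leq u\leq t}\ \sup_{x\in S}\ \frac{\PP_{s,x}(\zeta>u)}{p_u/p_s},\qquad
\Theta:=C\,(1+\ell).
\end{equation}
We always have $1\leq C\leq 1/p$, so no further assumption is needed for $\Theta$ to be finite. Section~\ref{sec-examples} lists models for which $\Theta$ grows at most linearly in $t$.

\begin{theo}[Concentration]\label{theo-conc}
Assume $(H)$. For any $N\geq 2$ and $k\geq 1$ we have
\begin{equation}\label{moments}
\EE_N\big(\widehat p^{\,k}\big)\leq\EE_N\big(W^k\big)\leq p^k\,\exp\left(C\ell\ \frac{k(k-1)}{N+k-1}\right).
\end{equation}
The second inequality is an equality when the killing rate is constant. In addition, for any $0<\delta\leq 1$ and any measurable $F$ on $D_t(S)$ with oscillation at most $1$, we have
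\begin{align}
\PP_N\left(\vert\widehat p/p-1\vert\geq\delta\right)&\leq 3\exp\left(-\frac{N\delta^2}{200\,\Theta}\right),\label{conc-p}\\
\PP_N\left(J=\infty\ \mbox{ or }\ \vert m(\XX)(F)-\QQ_t(F)\vert\geq\delta\right)&\leq 6\exp\left(-\frac{N\delta^2}{800\,\Theta}\right).\label{conc-m}
\end{align}
\end{theo}

The proof is given in section~\ref{sec-nonasymp}.

We turn to the Gibbs sampler. Given a frozen path $\omega\in D_t(S)$, run $N-1$ free paths started independently from $\eta_0$. A free path killed at time $s$ is replaced by the restriction of $\omega$ to $[0,s]$ with probability $2/N$, and by each of the other $N-2$ free paths with probability $1/N$. We write $\EE_{N-1,\omega}$ for this system, and $\XX$ for its free lines at time $t$. The transition $\KK_t(\omega,\cdot)$ selects uniformly one of the $N$ lines $\omega,\XX^1,\ldots,\XX^{N-1}$. It keeps $\omega$ if $J=\infty$. For soft obstacles this is the transition introduced in~\cite{ad}.

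\begin{theo}[Particle Gibbs sampler]\label{theo-pg}
Assume $(H)$ and let $N\geq 2$. For $\QQ_t$-almost every $\omega$ we have $\PP_{N-1,\omega}(J<\infty)=1$. For any bounded measurable $F$ on $D_t(S)^N$ we have the duality formula
\begin{equation}\label{duality}
\EE_N\big(\widehat p\ F(\XX)\big)=\int\gamma_t(d\omega)\ \EE_{N-1,\omega}\big(F(\omega,\XX)\big).
\end{equation}
The transition $\KK_t$ is reversible with respect to $\QQ_t$, and for every $\omega\in D_t(S)$,
\begin{equation}\label{minor}
\KK_t(\omega,\cdot)\geq(1-1/N)\ p^{4C/(N+2)}\ \QQ_t .
\end{equation}
In particular $\KK_t$ is uniformly ergodic, and for any probability measure $\mu$ and any $n\geq 1$,
$$
\Vert\mu\KK_t^n-\QQ_t\Vert_{\rm tv}\leq\left(4\Theta/N\right)^n\,\Vert\mu-\QQ_t\Vert_{\rm tv}.
$$
\end{theo}

The proof is given in section~\ref{sec-pg}. For $\QQ_t$-almost every $\omega$ we thus have
$$
\KK_t(F)(\omega)=\frac1N\,F(\omega)+\left(1-\frac1N\right)\KK^-_t(F)(\omega)\quad\mbox{with}\quad\KK^-_t(F)(\omega):=\EE_{N-1,\omega}\big(F(\XX^1)\big).
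$$
Our last result expands $\KK^-_t$, as well as the unweighted law of an ancestral line.

\begin{theo}[Taylor expansions]\label{theo-taylor}
Assume $(H)$. There exist finite signed measures $\DD_l$ and $\DD_l^{\omega}$ on $D_t(S)$, which do not depend on $N$, with $\DD_0=\DD_0^\omega=\QQ_t$ and the following property. For any $r\geq 1$, any $N\geq 16\,r\,\Theta$, any $\omega\in D_t(S)$ and any measurable $F$ with $\vert F\vert\leq 1$, both quantities
$$
\Big\vert\,\EE_N\big(F(\XX^1)\big)-\sum_{0\leq l<r}N^{-l}\,\DD_l(F)\Big\vert
\quad\mbox{and}\quad
\Big\vert\,\KK^-_t(F)(\omega)-\sum_{0\leq l<r}N^{-l}\,\DD^{\omega}_l(F)\Big\vert
$$
are at most $3\,(72\,r\,\Theta/N)^r$.
\end{theo}

The proof is given in section~\ref{sec-taylor}. The coefficient of order $l$ is the value at $k=0$ of a polynomial in $k$, which is computed from systems with at most $2l+1$ free particles and at most $l$ killings. The first order terms are displayed in (\ref{first-order}). Truncating at $r=\lfloor N/(72e\Theta)\rfloor\geq 1$ leaves a remainder of at most $3e^{-r}$.

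\subsection{Illustrations and comments}

\subsubsection{Some classes of obstacles}\label{sec-examples}

\emph{Brownian motion in a bounded domain.} Let $S$ be any bounded connected open subset of $\mathbb{R}^d$, and let $\zeta$ be the exit time. Condition $(H)$ holds, since $u\mapsto\PP_{0,x}(\zeta>u)$ is continuous. Let $\lambda$ and $\psi$ be the principal Dirichlet eigenvalue and eigenfunction, normalized by $0<\psi\leq 1$. The heat kernel at time $1$ is bounded, so that $\PP_{0,x}(\zeta>u)\leq Ae^{-\lambda u}$ for some constant $A$. We also have $p_u\geq\eta_0(\psi)e^{-\lambda u}$. It follows that
$$
C\leq A^2/\eta_0(\psi)\quad\mbox{and}\quad\ell\leq\lambda t-\log\eta_0(\psi).
$$
Hence $\Theta\leq c\,(1+t)$ for a constant $c$ depending only on $S$ and $\eta_0$, with no condition on the boundary.

\emph{Soft obstacles.} Suppose that $X$ is killed at a bounded rate $V_s(X_s)$. Then $(H)$ holds and $\ell\leq t\Vert V\Vert$. Condition $(H_2)$ of~\cite{ad}, the weakest of the three regularity conditions in that article, states that the ratios $\PP_{s,x}(\zeta>u)/\PP_{s,y}(\zeta>u)$ are uniformly bounded. Any such bound is a bound on $C$. Theorem~\ref{theo-pg} therefore contains the contraction estimate of~\cite{ad}, with an explicit constant.

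The reciprocity formula can also be written with the exponential weights used there. Let $\xi^{(n)}$ be the system of $n$ particles in which each particle, at position $x$, jumps onto each other one at rate $V_s(x)/N$. Let $\XX^{(n)}$ denote its first $N\wedge k$ ancestral lines. Then
\begin{equation}\label{rec-soft}
\EE\left[F(\XX^{(N)})\,\exp\left(-k\int_0^tm(\xi^{(N)}_s)(V_s)\,ds\right)\right]
=\EE\left[F(\XX^{(k)})\,\exp\left(-k\int_0^tm(\xi^{(k)}_s)(V_s)\,ds\right)\right].
\end{equation}
This is checked in the appendix.

\emph{Multilevel splitting.} Our results apply to the last particle splitting algorithm whenever the level indexed process of~\cite{cdgr19} satisfies our assumptions. A constant killing rate corresponds to the idealized algorithm~\cite{ghm,brehier}. In that case $C=1$, the variable $J$ is Poisson with mean $N\ell$, and $\widehat p/p$ has variance $e^{\ell/N}-1$. The dependence of (\ref{conc-p}) on the ratio $N/\ell$ is therefore of the right order when $\ell\geq1$.

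\subsubsection{An exact exponent}

Let $X$ be a Brownian motion started at $1$ and killed at $0$, so that $p_t^2\sim 2/(\pi t)$. The two-particle system is solvable by scaling, and (\ref{rec-2}) transfers the solution to every population size. We show in the appendix that, for each $N\geq2$ and some $c_N>0$,
\begin{equation}\label{halfline}
\EE_N\big(W^2\big)\underset{t\to\infty}{\sim}c_N\,t^{-\kappa_N},\quad\mbox{where $\kappa_N\in\,]0,1[$ solves}\quad(N+1)\cos(\pi\kappa/2)=2^{\kappa}.
\end{equation}
The relative variance of $W$ thus grows like $t^{1-\kappa_N}$, and $1-\kappa_N\sim 4/(\pi N)$ for large $N$.

\subsubsection{Comparisons with earlier work}

For general killed processes, Villemonais~\cite{villemonais} proved an error bound of order $N^{-1/2}$. C\'erou, Delyon, Guyader and Rousset~\cite{cdgr20} proved unbiasedness, an $L^2$ bound and a central limit theorem. Both works assume that the killing times do not accumulate. Concentration bounds for bounded killing rates are given in~\cite{jr}, and time uniform weak convergence with hard killing is studied in~\cite{ccjs}. We know of no earlier concentration inequality or higher order expansion under $(H)$ alone.

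Moments of discrete time particle models have been represented by coalescing copies of the reference process in~\cite{dmpr,cdg}. These are the closest precedents of theorem~\ref{theo-rec}. The new point is that, for the Fleming-Viot rule and the weights in (\ref{rec}), the $k$ copies form a system of the same kind. The device of expanding around the normalizing constant to reach unweighted laws also comes from~\cite{dmpr,dmkp}.

Other ideas have the following origins. The products of Beta variables are those of nested sampling~\cite{skilling}. Freezing a second line and applying Jensen's inequality, as we do for (\ref{minor}), is the method of~\cite{alv}. Hallatschek and Geyrhofer~\cite{hg} close a moment hierarchy at a prescribed order by changing the population control, whereas here the dynamics is unchanged. Exchanges between the size of a system and the order of a moment are known for characteristic polynomials of random matrices~\cite{desrosiers}.

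Some questions remain open. Our estimates concern path space and are not uniform in time. We do not prove that the upper and lower limits in corollary~\ref{cor-sym} coincide, nor that the series in theorem~\ref{theo-taylor} converge. Finally, (\ref{duality}) concerns the ancestral lines, which is all that the sampler needs. The formula of~\cite{ad} also records the extinct branches.

\section{Some preliminary results}

\subsection{Basic notation}

We set $[n]:=\{1,\ldots,n\}$, and $\Vert\cdot\Vert$ is the uniform norm. All functions are measurable. For a path $x\in D_s(S)$, we also write $\PP_{s,x}$ for the law of its continuation from the state $x(s)$, and we set
$$
Q_{s,t}(F)(x):=\EE_{s,x}\big(F(\wX_t)\,1_{\zeta>t}\big).
$$
For $x=(x^1,\ldots,x^n)\in D_s(S)^n$, the symbol $\EE_{s,x}$ refers to $n$ \emph{independent} continuations $\wX=(\wX^1,\ldots,\wX^n)$, with lifetimes $\zeta^i$. We set $\tau:=\min_i\zeta^i$. By $(H)$, when $\tau$ is finite it is almost surely attained at a single index $\iota$. For $A\subset[n]$ we write $x^A:=(x^i)_{i\in A}$ and $x^{-i}:=x^{[n]-\{i\}}$, and we define $(\tau_A,\iota_A)$ using only the lines in $A$.

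\begin{lem}\label{lem-stop}
Let $A\subset[n]$ be non empty. For bounded functions $F$ and $G$, set
$$
\Psi:=1_{\tau_A>t}\,F(\wX^A_t)+1_{\tau_A\leq t}\,G\big(\tau_A,\iota_A,\wX^{A-\{\iota_A\}}_{\tau_A}\big)
\quad\mbox{and}\quad U(s,x^A):=\EE_{s,x}(\Psi).
$$
Let $B:=\{\tau\leq t,\ \iota\notin A\}$. Then
$$
U(s,x^A)=\EE_{s,x}\big(1_{B^c}\,\Psi+1_B\,U(\tau,\wX^A_\tau)\big).
$$
\end{lem}

\begin{proof}
The first lifetime $\sigma$ outside $A$ is independent of the lines in $A$, and $B=\{\sigma\leq t,\ \sigma<\tau_A\}$ almost surely. Condition on $\sigma=v$ and apply the Markov property of the lines in $A$ at the deterministic time $v$.
\end{proof}

\subsection{Particle systems with frozen lines}

\begin{defi}\label{def-system}
Let $n\geq 1$, let $\omega=(\omega^1,\ldots,\omega^q)$ be a list of $q\geq 0$ paths in $D_t(S)$, and set
$$
d_n:=n-1+2q.
$$
The $(n,\omega)$-system has $n$ free lines, started independently from $\eta_0$. They are continued independently until the first killing. The killed line is replaced by each of the other free lines with probability $1/d_n$, and by the current restriction of each frozen line $\omega^a$ with probability $2/d_n$. The construction then starts again from the new configuration. We write $\EE_{n,\omega}$ for this system.
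\end{defi}

We keep the conventions on $J$, and $J=\infty$ if $d_n=0$ and the line is killed. When $n=0$ we set $J=0$. The free lines are exchangeable. The case $q=0$ is the Fleming-Viot system, and $(n,q)=(N-1,1)$ is the system of the Gibbs sampler. In general, $W$ stands for a product of $J$ independent $\mathrm{Beta}(d_n,1)$ variables. For $k\geq1$, the conditional mean of $W^k$ given the system is $(d_n/(d_n+k))^J$.

\subsection{Renewal equations}

Let $x^{i\leftarrow y}$ be the configuration $x$ with its $i$-th line replaced by $y$. For a bounded function $U(s,x)$, with $s\leq t$ and $x\in D_s(S)^n$, define
$$
\Ra_iU(s,x):=\sum_{j\neq i}U\big(s,x^{i\leftarrow x^j}\big)+2\sum_{1\leq a\leq q}U\big(s,x^{i\leftarrow\omega^a}\big),
$$
where $\omega^a$ is restricted to $[0,s]$. This quantity does not depend on $x^i$. Given a real number $c>d_n$ and a bounded function $F$ on $D_t(S)^n$, we set
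\begin{equation}\label{def-T}
\Ta U(s,x):=\EE_{s,x}\left(1_{\tau>t}\,F(\wX_t)+1_{\tau\leq t}\ c^{-1}\,\Ra_\iota U(\tau,\wX_\tau)\right).
\end{equation}

\begin{lem}\label{lem-renewal}
The equation $\Ta U=U$ has exactly one bounded solution. Its value at $(s,x)$ is the mean of $(d_n/c)^JF(\XX)$ for the $(n,\omega)$-system started from $x$ at time $s$. Any bounded function $U$ with $\Ta U\leq U$ dominates this solution.
\end{lem}

\begin{proof}
Conditioning on the first killing and the first replacement shows that this mean is a solution. The map $\Ta$ preserves the order, and it contracts the uniform norm by the factor $d_n/c<1$. This gives uniqueness. If $\Ta U\leq U$, then the iterates $\Ta^jU$ decrease to the solution.
\end{proof}

\subsection{A comparison function}

The parameter $C$ enters the proofs only through the next lemma.

\begin{lem}\label{lem-phi}
Let $0<z\leq 1/C$. Set $\varphi(s):=Cz\,(p/p_s)^{1-Cz}$ for $s\leq t$, and $\varphi(s):=1$ for $t<s\leq\infty$. The function $u(s,x):=\EE_{s,x}(\varphi(\zeta))$ satisfies
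$$
z\,u(s,x)\leq\varphi(s)\quad\mbox{for all $s\leq t$ and $x\in D_s(S)$,}\qquad\mbox{and}\qquad\eta_0(u(0,\cdot))=p^{1-Cz}.
$$
\end{lem}

\begin{proof}
Set $\theta:=Cz$ and $\rho:=p/p_s$. The map $v\mapsto p_v$ is continuous by $(H)$. Given $\zeta>s$, the ratio $p_\zeta/p_s$ is therefore distributed on the event $\{\zeta\leq t\}$ according to the Lebesgue measure on $[\rho,1]$. Hence
$$
\EE(\varphi(\zeta)\,\vert\,\zeta>s)=\rho+\int_\rho^1\theta\,(\rho/y)^{1-\theta}\,dy=\rho^{1-\theta}.
$$
The case $s=0$ is the second assertion.

The function $\varphi$ is non negative, non decreasing, and constant after $t$. Thus $\varphi(\zeta)$ is almost surely a positive mixture of the indicators $1_{\zeta>v}$, with $v\in[s,t]$, on the event $\{\zeta>s\}$. By (\ref{def-C}), this gives $u(s,x)\leq C\rho^{1-\theta}=\varphi(s)/z$.
\end{proof}

\begin{prop}\label{prop-gen}
For any $n\geq 1$, any list $\omega$ of $q\geq0$ frozen lines and any $0\leq z<1$, we have
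\begin{equation}\label{gen-1}
\EE_{n,\omega}\big(z^J\big)\leq p^{\,n(1-Cz)}.
\end{equation}
When $q\geq 1$ we also have
\begin{equation}\label{gen-2}
\EE_{n,\omega}\left[\left(\frac{d_n}{d_n+1}\right)^J\right]\leq p^{\,1-2qC/(d_n+1)}.
\end{equation}
\end{prop}

\begin{proof}
If $z=0$ or $d_n=0$, the left side of (\ref{gen-1}) is $p^n$. If $Cz>1$, its right side is at least $1$. Otherwise, take $\varphi$ and $u$ from lemma~\ref{lem-phi}, and set
$$
U(s,x):=\prod_iu(s,x^i)=\EE_{s,x}\Big(\prod_i\varphi(\zeta^i)\Big).
$$
On the event $\{\tau\leq t,\ \iota=i\}$, condition on $\zeta^i$ and use the Markov property of the other lines. This gives
$$
U(s,x)=\EE_{s,x}\Big(1_{\tau>t}+1_{\tau\leq t}\ \varphi(\tau)\prod_{j\neq\iota}u(\tau,\wX^j_\tau)\Big).
$$
With $c:=d_n/z$, lemma~\ref{lem-phi} yields $c^{-1}\Ra_iU(s,x)\leq\varphi(s)\prod_{j\neq i}u(s,x^j)$. Hence $\Ta U\leq U$ for $F=1$. We obtain (\ref{gen-1}) from lemma~\ref{lem-renewal} by integrating against $\eta_0^{\otimes n}$.

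For (\ref{gen-2}), set $c:=d_n+1$ and $z:=2q/c$. We may again assume that $Cz\leq 1$. Let $U(s,x):=\sum_iu(s,x^i)$. Lemma~\ref{lem-stop}, applied to each singleton, gives
$$
U(s,x)=\EE_{s,x}\Big(n\,1_{\tau>t}+1_{\tau\leq t}\Big[\varphi(\tau)+\sum_{j\neq\iota}u(\tau,\wX^j_\tau)\Big]\Big).
$$
On the other hand,
$$
c^{-1}\Ra_iU(s,x)=\sum_{j\neq i}u(s,x^j)+\frac2c\sum_au(s,\omega^a)\leq\sum_{j\neq i}u(s,x^j)+\varphi(s).
$$
Hence $\Ta U\leq U$ for the constant function $F=n$, and we conclude as before.
\end{proof}

Estimate (\ref{gen-1}) is only informative for $z<1/C$, whereas the moments of a large system involve values of $z$ close to $1$. The reciprocity formula links these two ranges.

\section{A reciprocity formula}

\subsection{Subsystems of a weighted particle system}\label{sec-closure}

Theorem~\ref{theo-rec} is the case $q=0$ of the following result.

\begin{theo}\label{theo-rec-frozen}
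Let $n,k\geq 1$, let $\omega$ be any list of $q\geq 0$ frozen lines, and set
$$
c:=n+k-1+2q=d_n+k=d_k+n.
$$
For any bounded function $F$ of the first $n\wedge k$ free lines we have
$$
\EE_{n,\omega}\big(F\ (d_n/c)^J\big)=\EE_{k,\omega}\big(F\ (d_k/c)^J\big).
$$
\end{theo}

\begin{proof}
We may assume that $k\leq n$ and, by exchangeability, that $F$ is symmetric. Let $U$ be the solution of the renewal equation for $k$ lines, with parameter $c$ and terminal function $F$. It is symmetric in the $k$ lines. For configurations of $n$ lines, set
$$
\overline U(s,x):=\sum_{A}U(s,x^A)\quad\mbox{and}\quad\overline F(x):=\sum_AF(x^A),
$$
where $A$ runs over the subsets of $[n]$ with $k$ elements. We claim that $\overline U$ solves the renewal equation for $n$ lines, with the same parameter $c$ and the terminal function $\overline F$.

For $i\in[n]$, define
$$
S_i(s,x):=\sum_{A\not\ni i}U(s,x^A)\quad\mbox{and}\quad T_i(s,x):=\sum_{A\ni i}\Ra_iU(s,x^A).
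$$
In the second sum, $\Ra_i$ only uses the free lines in $A$ and the frozen lines. Apply lemma~\ref{lem-stop} to the equation satisfied by $U(s,x^A)$, and sum over $A$. This gives
\begin{equation}\label{sum-A}
\overline U(s,x)=\EE_{s,x}\left(1_{\tau>t}\,\overline F(\wX_t)+1_{\tau\leq t}\,\big[S_\iota+c^{-1}T_\iota\big](\tau,\wX_\tau)\right).
\end{equation}

We now compute $\Ra_i\overline U$ in the system with $n$ lines. There are three kinds of terms.
\begin{itemize}
\item The sets $A\not\ni i$ are not affected by the replacement. The replacements have total weight $d_n$, so these sets contribute $d_nS_i$.
\item The sets $A\ni i$, with the line $i$ replaced by a line of $A$ or by a frozen line, contribute $T_i$.
\item A set $A\ni i$, with the line $i$ replaced by a line $j\notin A$, contributes $U(s,x^{A'})$ with $A'=(A-\{i\})\cup\{j\}$. Each set $A'\not\ni i$ is obtained from exactly $k$ pairs $(A,j)$. These terms contribute $kS_i$.
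\end{itemize}
Since $c=d_n+k$, we find that
$$
c^{-1}\Ra_i\overline U=S_i+c^{-1}T_i.
$$
Together with (\ref{sum-A}), this proves the claim. Apply lemma~\ref{lem-renewal} to $\overline U$ and to $U$, and integrate at $s=0$ against $\eta_0^{\otimes n}$. We obtain
$$
\EE_{n,\omega}\big(\overline F\ (d_n/c)^J\big)=\binom nk\ \EE_{k,\omega}\big(F\ (d_k/c)^J\big).
$$
By exchangeability, the $\binom nk$ terms on the left are equal.
\end{proof}

\subsection{The fluctuation symmetry}

\begin{proof}[Proof of corollary~\ref{cor-sym}]
Set $\Lambda_N(z):=N^{-1}\log\EE_N(z^J)$. This function is convex in $\log z$. It takes its values in $[-\ell,0]$, because $\PP_N(J=0)=p^N$. The functions $\Lambda_N$ are therefore equicontinuous on compact subsets of $]0,1[$.

Fix $z$ and let $k:=\lceil N(1-z)/z\rceil$. By theorem~\ref{theo-rec},
$$
N\,\Lambda_N\left(\frac{N-1}{N+k-1}\right)=k\,\Lambda_k\left(\frac{k-1}{N+k-1}\right).
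$$
As $N\to\infty$, the two arguments tend to $z$ and $1-z$. Hence $z\Lambda_N(z)=(1-z)\Lambda_k(1-z)+o(1)$. Taking upper limits gives $z\Lambda(z)\leq(1-z)\Lambda(1-z)$, and exchanging $z$ and $1-z$ gives equality. For lower limits both inequalities are reversed.
\end{proof}

\section{Perturbation analysis in the population size}

In this section $q\in\{0,1\}$, and the frozen line, if there is one, is arbitrary. We study the system with $N-q$ free lines, where $N\geq 2$, and we set $\oW:=W/p$.

\subsection{Holomorphic extension}

Let $k\geq 1$, and let $F$ be a bounded function of at most $k$ free lines. For a complex parameter $\epsilon$, define
\begin{equation}\label{def-A}
A_k(\epsilon;F):=p^{-k}\ \EE_{k,\omega}\left[F\left(\frac{d_k\,\epsilon}{1+(k+q-1)\epsilon}\right)^J\right].
\end{equation}
If $F$ depends on at most $N-q$ lines, theorem~\ref{theo-rec-frozen} states that
\begin{equation}\label{A-rec}
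\EE_{N-q,\omega}\big(\oW^kF\big)=A_k(1/N;F).
\end{equation}

\begin{lem}\label{lem-bound}
Let $r\geq 1$ and $1\leq k\leq 2r$. The function $A_k(\cdot\,;F)$ is holomorphic in a neighborhood of the disc $\Delta_r:=\{\vert\epsilon\vert\leq 1/(8r\Theta)\}$, and $\vert A_k(\epsilon;F)\vert\leq 2^k\Vert F\Vert$ on $\Delta_r$.
\end{lem}

\begin{proof}
Let $z$ be the ratio raised to the power $J$ in (\ref{def-A}). We have $d_k\leq 2k$, $k+q-1\leq k$ and $k\vert\epsilon\vert\leq 1/(4\Theta)\leq 1/4$. Thus $\vert z\vert\leq 2/(3\Theta)<1$ on $\Delta_r$. The expectation in (\ref{def-A}) is a power series in $z$ with summable coefficients, which gives the first assertion. By (\ref{gen-1}),
$$
\vert A_k(\epsilon;F)\vert\leq\Vert F\Vert\,e^{kC\ell\vert z\vert}\leq\Vert F\Vert\,e^{2k/3}\leq 2^k\Vert F\Vert.\qedhere
$$
\end{proof}

\begin{lem}\label{lem-poly}
\begin{enumerate}
\item[(i)] Let $F$ be a bounded function of the first line. For each $l\geq 0$ there is a polynomial $P_l(\cdot\,;F)$ of degree at most $2l$ such that, for all $k\geq 1$, the coefficient of $\epsilon^l$ in $A_k(\epsilon;F)$ is $P_l(k;F)$. The coefficients of this polynomial are finite signed measures applied to $F$. Moreover, $P_0(k;F)=\QQ_t(F)$, and $P_l(0;1)=0$ for $l\geq 1$.
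\item[(ii)] Let $F=f_1\otimes\cdots\otimes f_k$, and suppose that $\QQ_t(f_i)=0$ for $s$ of the indices $i$. Then $A_k(\cdot\,;F)$ vanishes at $0$ to order at least $s/2$.
\end{enumerate}
\end{lem}

\begin{proof}
We have
\begin{equation}\label{A-series}
A_k(\epsilon;F)=\sum_{j\geq 0}\frac{\epsilon^j\ a_j(k;F)}{(1+(k+q-1)\epsilon)^j}
\quad\mbox{with}\quad a_j(k;F):=p^{-k}\,d_k^{\,j}\ \EE_{k,\omega}\big(F\,1_{J=j}\big).
\end{equation}
On $\{J=j\}$, call \emph{history} the ordered list of the $j$ pairs formed by the killed label and the line that it copies. A history $h$ of length $j$ involves a set $I(h)$ of at most $2j$ free labels.

The factor $d_k^{\,j}$ cancels the denominators of the replacement probabilities. The contribution of $h$ is therefore computed by running the lines with the replacements prescribed by $h$, with a factor $2$ for each copy of a frozen line. We integrate over the event that the killings occur in the prescribed order and that no other killing occurs before $t$.

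In this construction the lines in $I(h)$ evolve without reference to the others, and they determine the $j$ restart times. Given these times, the Markov property shows that the other lines are independent copies of $\wX$, which are only required to survive. For $F=f_1\otimes\cdots\otimes f_k$ we thus have
\begin{equation}\label{factor}
a_j(k;F)=\sum_{h}\mu_h\big((f_i)_{i\in I(h)}\big)\prod_{i\notin I(h)}\QQ_t(f_i).
\end{equation}
Here $h$ runs over the histories of length $j$ with $I(h)\subset[k]$. The finite measure $\mu_h$ does not depend on $k$, and it is unchanged by a relabeling of the free lines.

Under the assumption of (ii), a term of (\ref{factor}) vanishes unless $I(h)$ contains the $s$ given indices. This forces $2j\geq s$, and (ii) follows.

For (i), take $f_1=F$ and $f_i=1$ for $i\geq2$, and group the histories according to the set $I(h)-\{1\}$. This gives
$$
a_j(k;F)=\sum_{0\leq v\leq 2j}\binom{k-1}{v}\,b_{j,v}(F),
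$$
with finite measures $b_{j,v}$ that do not depend on $k$. This is a polynomial in $k$ of degree at most $2j$. The coefficient of $\epsilon^{l-j}$ in $(1+(k+q-1)\epsilon)^{-j}$ is a polynomial in $k$ of degree at most $l-j$. By (\ref{A-series}), the coefficient of $\epsilon^l$ in $A_k$ has degree at most $2l$. Clearly $a_0(k;F)=\QQ_t(F)$.

When $F=1$ and $j\geq 1$, we can also group the histories according to the non empty set $I(h)$. This writes the same polynomial $a_j(k;1)$ as a combination of the $\binom kv$ with $v\geq 1$. It therefore vanishes at $k=0$, and so does $P_l(k;1)$ for $l\geq1$.
\end{proof}

We shall use the elementary identity
\begin{equation}\label{diff}
\sum_{0\leq k\leq 2r}(-1)^k\binom{2r}{k}P(k)=0\quad\mbox{for any polynomial $P$ of degree less than $2r$.}
\end{equation}
We shall also use the Schwarz lemma in the following form. Suppose that $B$ is holomorphic near $\Delta_r$, is bounded by $9^r$ on $\Delta_r$, and vanishes at $0$ to order at least $r$. Then
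\begin{equation}\label{schwarz}
\vert B(1/N)\vert\leq(72\,r\,\Theta/N)^r\quad\mbox{for all}\quad N\geq 8r\Theta.
\end{equation}

\subsection{Some non-asymptotic estimates}\label{sec-nonasymp}

\begin{prop}\label{prop-central}
Let $r\geq 1$ and $N\geq 8r\Theta$. For $q\in\{0,1\}$ we have
\begin{equation}\label{central}
\EE_{N-q,\omega}\big((1-\oW)^{2r}\big)\leq(72\,r\,\Theta/N)^r.
\end{equation}
In addition, if $\Vert f\Vert\leq 1$ and $\QQ_t(f)=0$, then
\begin{equation}\label{central-f}
\EE_N\big((\oW\,m(\XX)(f))^{2r}\big)\leq(72\,r\,\Theta/N)^r.
\end{equation}
\end{prop}

\begin{proof}
By (\ref{A-rec}), the left side of (\ref{central}) is $B(1/N)$, with
$$
B(\epsilon):=1+\sum_{1\leq k\leq 2r}(-1)^k\binom{2r}{k}A_k(\epsilon;1).
$$
By lemma~\ref{lem-bound}, $\vert B\vert\leq(1+2)^{2r}=9^r$ on $\Delta_r$. Since $P_l(0;1)=1_{l=0}$, the coefficient of $\epsilon^l$ in $B$ is the left side of (\ref{diff}) with $P=P_l(\cdot\,;1)$. It vanishes for $l<r$, so (\ref{schwarz}) gives (\ref{central}).

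For (\ref{central-f}), expand $m(\XX)(f)^{2r}$ and group the terms according to which indices coincide. For a partition $\pi$ of $[2r]$ with $\vert\pi\vert$ blocks, set $f_\pi:=\bigotimes_{b\in\pi}f^{\vert b\vert}$. Note that $N\geq 2r$. By exchangeability and (\ref{A-rec}), the left side of (\ref{central-f}) is $B(1/N)$, where now
$$
B(\epsilon):=\sum_\pi\epsilon^{2r-\vert\pi\vert}\ \prod_{0\leq i<\vert\pi\vert}(1-i\epsilon)\ \ A_{2r}(\epsilon;f_\pi).
$$
If $\pi$ has $s$ singletons, then $2r-\vert\pi\vert\geq r-s/2$. By lemma~\ref{lem-poly}(ii), every term of $B$ vanishes at $0$ to order at least $r$.

There are at most as many partitions with $v$ blocks as permutations with $v$ cycles. On $\Delta_r$ we therefore have
$$
\sum_\pi\vert\epsilon\vert^{2r-\vert\pi\vert}\leq\prod_{0\leq i<2r}(1+i\vert\epsilon\vert)\leq e^{r/4}.
$$
The products appearing in $B$ obey the same bound. By lemma~\ref{lem-bound}, $\vert B\vert\leq e^{r/2}\,4^r\leq 9^r$ on $\Delta_r$, and (\ref{schwarz}) applies again.
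\end{proof}

\begin{proof}[Proof of theorem~\ref{theo-conc}]
The first inequality in (\ref{moments}) is the conditional Jensen inequality. For the second one, set $z:=(k-1)/(N+k-1)$. Theorem~\ref{theo-rec} and (\ref{gen-1}) give
$$
\EE_N(W^k)=\EE_k(z^J)\leq p^{k(1-Cz)}.
$$
For a constant killing rate, $C=1$ and $J$ is Poisson with mean $N\ell$ under $\PP_N$. In this case $\EE_N(W^k)=p^{Nk/(N+k-1)}=p^{k(1-z)}$.

Let $Y$ be one of the variables $\oW-1$, $\widehat p/p-1$ and $\oW\,m(\XX)(f)$, with $f:=F-\QQ_t(F)$. By proposition~\ref{prop-central} and Jensen's inequality, $\EE_N(Y^{2r})\leq(72r\Theta/N)^r$ whenever $N\geq 8r\Theta$. The integer $r:=\lfloor N\delta^2/(72e\Theta)\rfloor$ satisfies this constraint. Markov's inequality gives
$$
\PP_N(\vert Y\vert\geq\delta)\leq e^{-r}\leq 3\exp\left(-N\delta^2/(200\,\Theta)\right),
$$
and this is trivial if $r=0$. This proves (\ref{conc-p}). The event in (\ref{conc-m}) is contained in
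$$
\{\vert\oW-1\vert\geq\delta/2\}\cup\{\vert\oW\,m(\XX)(f)\vert\geq\delta/2\},
$$
which proves (\ref{conc-m}).
\end{proof}

\subsection{Taylor expansions}\label{sec-taylor}

\begin{proof}[Proof of theorem~\ref{theo-taylor}]
Define $\DD_l(F)$, for $q=0$, and $\DD^\omega_l(F)$, for $q=1$, as the value $P_l(0;F)$ of the polynomial in lemma~\ref{lem-poly}. Set
$$
T(\epsilon):=\sum_{1\leq k\leq 2r}(-1)^{k-1}\binom{2r}{k}A_k(\epsilon;F).
$$
By (\ref{A-rec}) and the binomial formula,
\begin{equation}\label{unweight}
\EE_{N-q,\omega}\big(F(\XX^1)\big)=T(1/N)+\EE_{N-q,\omega}\big(F(\XX^1)\,(1-\oW)^{2r}\big).
\end{equation}
By (\ref{central}), the last term is at most $(72r\Theta/N)^r$ in absolute value.

By (\ref{diff}), the coefficient of $\epsilon^l$ in $T$ equals $P_l(0;F)$ for every $l<r$. By lemma~\ref{lem-bound}, $\vert T\vert\leq 9^r$ on $\Delta_r$. Since $8r\Theta/N\leq 1/2$, the Cauchy estimates give
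$$
\Big\vert T(1/N)-\sum_{l<r}N^{-l}P_l(0;F)\Big\vert\leq 9^r\sum_{l\geq r}(8r\Theta/N)^l\leq 2\,(72\,r\,\Theta/N)^r.
$$
Inserting this into (\ref{unweight}) proves both estimates.
\end{proof}

To compute the first order terms, suppose that $\QQ_t(F)=0$ and set
$$
\beta(F):=\frac1{p^2}\int_0^t\PP(\zeta\in ds)\ \gamma_s\big(Q_{s,t}(1)\,Q_{s,t}(F)\big),\qquad
\beta^\omega(F):=\frac1p\int_0^t\PP(\zeta\in ds)\ Q_{s,t}(F)\big(\omega_{\vert[0,s]}\big).
$$
By (\ref{factor}), only the histories involving the label $1$ contribute. Among those of length one, $2(k-1)$ involve a second free label, and each gives $\beta(F)$. When $q=1$, the history in which the label $1$ copies the frozen line gives $2\beta^\omega(F)$. Setting $k=0$, we obtain
\begin{equation}\label{first-order}
\DD_1(F)=-2\beta(F)\quad\mbox{and}\quad\DD^\omega_1(F)=2\beta^\omega(F)-2\beta(F).
\end{equation}

\section{A duality formula}

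\subsection{Freezing one more line}

In the $(n,\omega)$-system, declare all the initial lines \emph{native}. A copy of a free line is native if that line is, and a copy of a frozen line is not native. When $q=0$, all lines are native. We add these marks to the state of the system. Lemma~\ref{lem-renewal} and its proof are unchanged.

\begin{theo}\label{theo-dual}
Let $n\geq 1$, let $\omega$ be any list of $q\geq 0$ frozen lines, and set $w:=d_n/(d_n+1)$. For any $j\geq 0$ and any bounded function $F$ on $D_t(S)^n$ we have
\begin{equation}\label{dual-q}
w^j\ \EE_{n,\omega}\big(F(\XX)\,1_{J=j}\,1_{\XX^1\,{\rm native}}\big)=\int\gamma_t(dy)\ \EE_{n-1,(\omega,y)}\big(F(y,\XX)\,1_{J=j}\big).
\end{equation}
In addition, $\PP_{n-1,(\omega,y)}(J<\infty)=1$ for $\QQ_t$-almost every $y$.
\end{theo}

\begin{proof}
By exchangeability we may assume that $F$ is symmetric in its last $n-1$ arguments. The system on the right of (\ref{dual-q}) has $n-1$ free lines and $q+1$ frozen lines. Its replacement probabilities therefore have denominator $d_n+1$. Fix $0<\theta<1$ and set $c:=(d_n+1)/\theta$.

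For $y\in D_s(S)$ and $x\in D_s(S)^{n-1}$, define $H(s,y;x)$ as follows. Continue $y$ under $\PP_{s,y}$. If it survives up to time $t$, freeze the resulting path $\wX_t$ and run the $(n-1,(\omega,\wX_t))$-system from $x$ at time $s$. Then $H(s,y;x)$ is the mean of $1_{\zeta>t}\,\theta^JF(\wX_t,\XX)$. It is symmetric in $x$.

For a configuration $x$ of $n$ lines, write $H_i(s,x):=H(s,x^i;x^{-i})$. Until their first killing, the lines other than $i$ are independent of the line $i$. Condition on them, and apply the Markov property of the line $i$ at that time. This gives
\begin{equation}\label{H-eq}
H_i(s,x)=\EE_{s,x}\Big(1_{\tau>t}\,F(\wX^i_t,\wX^{-i}_t)+1_{\tau\leq t,\ \iota\neq i}\ c^{-1}\,G_{i,\iota}(\tau,\wX_\tau)\Big),
\end{equation}
where, for $l\neq i$,
$$
G_{i,l}(s,x):=\Ra_lH_i(s,x)+H_i\big(s,x^{l\leftarrow x^i}\big).
$$
The additional term appears because the line $i$ is now frozen, so it is copied with weight $2$ instead of $1$.

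Set $U:=\sum_{i\ {\rm native}}H_i$. In $\Ra_lU$, the indices $i\neq l$ contribute the terms $\Ra_lH_i$. The index $l$ contributes only when it copies a native line $i$, and it then gives $H_l(s,x^{l\leftarrow x^i})$. This equals $H_i(s,x^{l\leftarrow x^i})$, since the lines $l$ and $i$ coincide. Therefore
$$
\Ra_lU=\sum_{i\neq l,\ i\ {\rm native}}G_{i,l}.
$$
Summing (\ref{H-eq}) over the native indices shows that $U$ solves the renewal equation with parameter $c$ and terminal function $\sum_{i\ {\rm native}}F(x^i,x^{-i})$. By lemma~\ref{lem-renewal} and exchangeability,
$$
\EE_{n,\omega}\big((\theta w)^JF(\XX)\,1_{\XX^1\,{\rm native}}\big)=\int\gamma_t(dy)\ \EE_{n-1,(\omega,y)}\big(\theta^JF(y,\XX)\big).
$$
Comparing the coefficients of $\theta^j$ gives (\ref{dual-q}).

For the last assertion, let $U(s,x):=\sum_{i\ {\rm native}}Q_{s,t}(1)(x^i)$. We have
$$
\Ra_lU(s,x)=(d_n+1)\sum_{i\neq l,\ i\ {\rm native}}Q_{s,t}(1)(x^i).
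$$
By lemma~\ref{lem-stop}, $U$ solves the renewal equation with $c=d_n+1$, the terminal function being the number of native lines. Hence $\EE_{n,\omega}(w^J\,1_{\XX^1\,{\rm native}})=p$. Summing (\ref{dual-q}) over $j$ with $F=1$, we find that
$$
\int\gamma_t(dy)\ \PP_{n-1,(\omega,y)}(J<\infty)=p=\gamma_t(1).\qedhere
$$
\end{proof}

\subsection{Particle Gibbs samplers}\label{sec-pg}

\begin{proof}[Proof of theorem~\ref{theo-pg}]
Apply theorem~\ref{theo-dual} with $n=N$ and $q=0$, so that $w^J=\widehat p$. This gives the first assertion and (\ref{duality}). For bounded functions $f$ and $g$ on $D_t(S)$, the duality formula and exchangeability yield
$$
\QQ_t\big(f\ \KK_t(g)\big)=p^{-1}\,\EE_N\big(\widehat p\ f(\XX^1)\,m(\XX)(g)\big)=p^{-1}\,\EE_N\big(\widehat p\ m(\XX)(f)\,m(\XX)(g)\big).
$$
The last expression is symmetric in $f$ and $g$, which proves reversibility.

Now fix any $\omega\in D_t(S)$ and let $f\geq 0$. Apply theorem~\ref{theo-dual} with $n=N-1$ and $q=1$, so that $w=N/(N+1)$. Dividing (\ref{dual-q}) by $w^j$ and summing over $j$, we obtain
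\begin{equation}\label{K-lower}
\KK^-_t(f)(\omega)\geq\int\gamma_t(dy)\ f(y)\ \EE_{N-2,(\omega,y)}\left[\left(\frac{N+1}{N}\right)^J\right].
\end{equation}
For $\QQ_t$-almost every $y$, the variable $J$ on the right is almost surely finite. If $N\geq 3$, Jensen's inequality and (\ref{gen-2}), with $q=2$ and $d_n=N+1$, give
$$
\EE_{N-2,(\omega,y)}\left[\left(\frac{N+1}{N}\right)^J\right]\geq\left(\EE_{N-2,(\omega,y)}\left[\left(\frac{N+1}{N+2}\right)^J\right]\right)^{-1}\geq p^{-1+4C/(N+2)}.
$$
If $N=2$, then $J=0$ and the same lower bound holds, because $C\geq 1$. Since $\KK_t\geq(1-1/N)\KK^-_t$, inequality (\ref{K-lower}) gives (\ref{minor}).

By (\ref{minor}), the Dobrushin coefficient of $\KK_t$ is at most
$$
1-(1-1/N)\,e^{-4C\ell/(N+2)}\leq(1+4C\ell)/N\leq 4\Theta/N.
$$
The left side is less than $1$, and $\QQ_t$ is invariant. The last assertions of the theorem follow.
\end{proof}

\section*{Appendix}

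\subsection*{Proof of (\ref{rec-soft})}

Set $c:=N+k-1$, and kill the reference process at rate $cV/N$. Consider the renewal equation (\ref{def-T}) for $n\in\{N,k\}$ lines and $q=0$. Given the free motions, the probability of no killing in $[s,u]$ is $\exp(-\frac cN\sum_i\int_s^uV_v(X^i_v)\,dv)$. After multiplication by $c^{-1}$, each replacement of the line $i$ by a line $j$ has intensity $V_u(X_u^i)/N$.

The system $\xi^{(n)}$ has these same replacement intensities, and its total jump rate is $\frac{n-1}{N}\sum_iV$. It therefore leads to the same renewal equation once it is weighted by
$$
\exp\left(-\frac{c-n+1}{N}\sum_{i\in[n]}\int_0^tV_s(\xi^{(n),i}_s)\,ds\right).
$$
For both $n=N$ and $n=k$ we have $n(c-n+1)/N=k$. By lemma~\ref{lem-renewal}, the two sides of (\ref{rec-soft}) are the two sides of (\ref{rec}) for the killing rate $cV/N$.\qed

\subsection*{Proof of (\ref{halfline})}

We use the following case of the Kesten-Goldie theorem~\cite[theorem 4.1]{goldie}. Let $Q>0$ and $M\geq 0$ be random variables. Suppose that, for some $\kappa>0$,
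$$
\EE(M^\kappa)=1,\qquad\EE(M^\kappa\log^+M)<\infty,\qquad\EE(Q^\kappa)<\infty,
$$
and that the law of $\log M$ given $M>0$ is not arithmetic. Suppose that a finite variable $T$ has the law of $Q+MT'$, where $T'$ is a copy of $T$ independent of $(Q,M)$. Then $\PP(T>t)\sim c\,t^{-\kappa}$ for some $c>0$.

The scaling description of the two-particle system is taken from~\cite{bbp}. Start two particles at $1$. Let $\tau$ be the first killing time, and let $Y$ be the position of the survivor at that time. We have $\PP(\tau>t)=p_t^2\sim 2/(\pi t)$, so $\EE(\tau^\kappa)<\infty$ for $\kappa<1$. The complex square maps the quadrant onto the upper half plane and sends $1+i$ to $2i$. By conformal invariance, $Y^2/2$ is the absolute value of a standard Cauchy variable. Hence
$$
\EE(Y^{2\kappa})=2^\kappa/\cos(\pi\kappa/2)\quad\mbox{for}\quad 0\leq\kappa<1.
$$
This function increases from $1$ to $\infty$, so $\kappa_N$ is well defined.

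At each killing, toss an independent coin with success probability $z:=1/(N+1)$. Let $T$ be the time of the first failure, which is almost surely finite. By (\ref{rec-2}),
$$
\EE_N(W^2)=\EE_2(z^J)=\PP(T>t).
$$
By scaling, $T$ has the law of $\tau+BY^2T'$, where $B\in\{0,1\}$ is the first coin. The theorem applies with $Q=\tau$, $M=BY^2$ and $\kappa=\kappa_N$.\qed

\end{document}
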